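# Sharp Rademacher Complexity Bounds for Multiple-Instance Learning and the Problems Reducible to It

Claude

*Autonomous unpublished manuscript*

## Abstract

Suehiro and Takimoto showed that many learning problems reduce to Multiple-Instance Learning (MIL) and inherit its generalization bound. For $n$ bags of average size $r$, that bound exceeds the single-instance complexity by a factor $\ln n\cdot\ln(nr)$. We investigate how much of this factor is necessary. For linear and kernel classes with $p$-norm aggregation, we show that the worst-case Rademacher complexity is $\Theta\bigl(\sqrt{\min\{p,\ln 2r,n\}/n}\bigr)$, with no logarithm of $n$. For arbitrary classes, we replace the factor by its square root $\sqrt{\ln n\cdot\ln(nr)}$, and we prove that this is optimal for the maximum over bags of polynomial size. The results give $O(\sqrt{\ln k/n})$ bounds for multi-class learning, complementarily labeled learning, multi-label learning with perfectionistic loss, and top-1 ranking learning.

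## 1 Introduction

This paper studies the statistical price of learning from bags instead of single instances. Our motivation is the reduction scheme of Suehiro and Takimoto [2022], which maps various learning problems to MIL and preserves the empirical Rademacher complexity. All of their generalization bounds come from one MIL bound, derived from Sabato and Tishby [2012]. Any slack in that bound is therefore shared by every reducible problem.

The slack has two sources. The usual analysis approximates a hypothesis on all $nr$ instances, and it pays the full cost of doing so at each of about $\ln n$ scales. We instead follow one instance per bag, namely the instance responsible for the value of the bag. Its identity carries at most $\ln r$ nats, and we show that this amount is paid once over all scales together.

Our contributions are the following.

- For linear classes, we reduce the factor $\ln n\cdot\ln(nr)$ to $\sqrt{\min\{p,\ln 2r\}}$ and give a matching lower bound for all $n$, $r$ and $p$ (Theorems 2 and 4). The result is dimension-free and covers kernels.
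- For arbitrary classes, we reduce the factor to $\sqrt{\ln n\cdot\ln(nr)}$ (Theorem 3). The best covering-number argument known to us gives $\ln n\cdot\ln^{1/2+\delta}(nr)$.
- We construct classes that require the factor $\sqrt{\ln n\cdot\ln r}$ (Theorem 5). Thus the logarithm of $n$ can be removed for linear classes but not in general.
- We derive improved bounds for the MIL-reducible problems and for two further losses.

The longer proofs are given in the appendices.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $c_+=\max\{c,0\}$, and $\|v\|_n^2=\frac1n\sum_i v_i^2$ for $v\in\mathbb R^n$. The notation $A\lesssim B$ means $A\le CB$ for an absolute constant $C$. For a measure $P$ on a finite set, $Pf=\sum_\omega P(\omega)f(\omega)$. Relative entropy and mutual information are denoted by $\mathrm{KL}$ and $I$.

**Definition 1 (Rademacher complexity).** Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. For a class $\mathcal F$ and a sample $S=(x_1,\dots,x_n)$, let
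$$\mathfrak R_S(\mathcal F)=\frac1n\,\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^n\sigma_if(x_i).$$
Let $\mathfrak R_n^*(\mathcal F)$ be the supremum of $\mathfrak R_S(\mathcal F)$ over samples of size $n$, with repetitions allowed.

**Generalization risk bound** [Mohri et al., 2018]. Let $\widehat{\mathcal H}$ be the class of losses of a hypothesis class $\mathcal H$, with values in $[0,1]$. With probability at least $1-\delta$ over an i.i.d. sample $S$, the risk and the empirical risk of every $h\in\mathcal H$ satisfy
$$R(h)\le\widehat R_S(h)+2\mathfrak R_S(\widehat{\mathcal H})+3\sqrt{\ln(2/\delta)/(2n)}.\tag{1}$$

**Standard facts.** See Ledoux and Talagrand [1991] for (F1) and (F3), Szarek [1976] for the constant in (F2), and Csiszár [1975] for (F5).

- **(F1)** If $\phi_1,\dots,\phi_n$ are $a$-Lipschitz, then $\mathbb E\sup_{t\in T}\sum_i\sigma_i\phi_i(t_i)\le a\,\mathbb E\sup_{t\in T}\sum_i\sigma_it_i$. In particular, deleting terms does not increase such an expectation.
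- **(F2)** $\mathbb E|\sigma_1+\dots+\sigma_m|\ge\sqrt{m/2}$.
- **(F3)** Let $T\subseteq\mathbb R^n$ and let $G$ be standard Gaussian. If $\mathbb E\sup_{t\in T}\langle G,t\rangle\le A\sqrt n$, then $T$ has a $\delta$-net $N$ in $\|\cdot\|_n$ with $\ln|N|\lesssim A^2/\delta^2$.
- **(F4)** For probability measures $P,Q$, we have $Qf\le\mathrm{KL}(Q\|P)+\ln Pe^f$ and $\sum_\omega(\sqrt{Q(\omega)}-\sqrt{P(\omega)})^2\le\mathrm{KL}(Q\|P)$.
- **(F5)** If $R$ minimizes $\mathrm{KL}(\cdot\|U)$ over a closed convex set $\mathcal C$ of probability measures, then $\mathrm{KL}(P\|R)\le\mathrm{KL}(P\|U)-\mathrm{KL}(R\|U)$ for all $P\in\mathcal C$.

## 3 Observation scheme for Rademacher averages

Both upper bounds use the following form of chaining with mutual information, an idea due to Asadi et al. [2018].

**Definition 2 (Observation scheme).** Let $T$ be a finite set, let $h:T\to\mathbb R^n$, and let $t=t(\sigma)$ maximize $\langle\sigma,h(t)\rangle$. An *observation scheme* is a sequence of finitely valued random variables $Y_1,Y_2,\dots$ that is conditionally independent of $\sigma$ given $t$. We write $\mathbb E_k$ for expectation given $Y_{\le k}$, and set
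$$D_k=I(t;Y_k\mid Y_{<k}),\qquad V_k=\mathbb E\|h(t)-\mathbb E_kh(t)\|_n^2.$$

**Lemma 1.** For every observation scheme, every $\lambda\ge2$ and every $K\ge1$,
$$\frac1n\mathbb E\langle\sigma,h(t)\rangle\le\frac2{\sqrt n}\Bigl(\sum_{k=1}^K\lambda^{-k}D_k\Bigr)^{1/2}\Bigl(\sum_{k=1}^K\lambda^kV_{k-1}\Bigr)^{1/2}+\sqrt{V_K}.$$

*Proof.* Let $I_k=D_1+\dots+D_k=I(t;Y_{\le k})$. Pinsker's inequality, the independence of the signs, and data processing give
$$\sum_i\mathbb E(\mathbb E_k\sigma_i)^2\le2\sum_iI(\sigma_i;Y_{\le k})\le2I(\sigma;Y_{\le k})\le2I_k.$$
Writing $h$ for $h(t)$, we obtain
$$\mathbb E\langle\sigma,\mathbb E_kh-\mathbb E_{k-1}h\rangle=\mathbb E\langle\mathbb E_k\sigma,\mathbb E_kh-\mathbb E_{k-1}h\rangle\le\sqrt{2nI_kV_{k-1}}.$$
Also $\mathbb E\langle\sigma,\mathbb E_0h\rangle=0$ and $\mathbb E\langle\sigma,h-\mathbb E_Kh\rangle\le n\sqrt{V_K}$. Sum these bounds, and apply Cauchy–Schwarz with $\sum_k\lambda^{-k}I_k\le2\sum_k\lambda^{-k}D_k$. ∎

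## 4 Sharp bounds for MIL

### 4.1 Problem formulation of MIL

A sample $S$ consists of bags $x_i=(z_{i1},\dots,z_{ir_i})$ with labels $y_i\in\{-1,1\}$, for $i\in[n]$. The average bag size is $r=\frac1n\sum_ir_i$. Let $\mathcal G$ be a class of real functions on instances. Let $f_1:\mathbb R\to[0,1]$ be $a$-Lipschitz, and let $f_2:\mathbb R\to[-1,1]$ be $b$-Lipschitz. The loss class of Suehiro and Takimoto [2022] is
$$\widehat{\mathcal H}=\Bigl\{(x,y)\mapsto f_1\bigl(y\,\Psi_p\bigl((f_2(g(z)))_{z\in x}\bigr)\bigr)\Bigm|g\in\mathcal G\Bigr\},$$
where
$$\Psi_p(v_1,\dots,v_m)=\Bigl(\frac1m\sum_j(1+v_j)^p\Bigr)^{1/p}-1$$
for $1\le p<\infty$, and $\Psi_\infty=\max$. We put $\widehat{\mathcal G}=\{f_2\circ g\mid g\in\mathcal G\}$.

Our upper bounds use only the following property of $\Psi_p$.

**Definition 3 (Entropy of an aggregator).** Let $B$ be an interval, and let $u$ be the uniform distribution on $[m]$. A function $\Psi:B^m\to\mathbb R$ has *entropy at most $H_0$* if, for every $v\in B^m$, there are a vector $s(v)$ and a probability vector $q(v)$ such that
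$$\Psi(v')\ge\Psi(v)+\langle s(v),v'-v\rangle\ \ \text{for all }v',\qquad|s_j(v)|\le q_j(v),\qquad\mathrm{KL}(q(v)\|u)\le H_0.$$

Such a function satisfies
$$\Psi(v)-\Psi(v')\le\sum_jq_j(v)|v_j-v_j'|.\tag{2}$$

**Lemma 2.** $\Psi_p$ has entropy at most $\min\{p,\ln m\}$.

### 4.2 Rademacher complexity bound

We first recall the bound to be improved. Its hypothesis is read in the worst-case sense, as in Sabato and Tishby [2012].

**Theorem 1** [Suehiro and Takimoto, 2022]**.** If $\mathfrak R_n^*(\widehat{\mathcal G})\le C\ln^\rho(n)/\sqrt n$ for all large $n$, then
$$\mathfrak R_S(\widehat{\mathcal H})=O\Bigl(\frac{aC}{\rho+1}\cdot\frac{\ln(a^2n^2r)\,\ln^{\rho+1}(a^2n)}{\sqrt n}\Bigr).$$

Their applications use linear classes, for which $\rho=0$. We prove the following two bounds.

**Theorem 2 (Linear classes).** Let $\mathcal G=\{z\mapsto\langle w,z\rangle\mid\|w\|\le C_1\}$ on a Hilbert space, and suppose that $\|z_{ij}\|\le C_2$ for all $i,j$. With $H=1+\min\{p,\ln r\}$,
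$$\mathfrak R_S(\widehat{\mathcal H})\lesssim abC_1C_2\sqrt{H/n}.$$

**Theorem 3 (Arbitrary classes).** For every class $\mathcal G$ and every sample $S$, with the same $H$,
$$\mathfrak R_S(\widehat{\mathcal H})\lesssim a\sqrt{\ln(2n)\bigl(\ln(2n)+H\bigr)}\;\mathfrak R_n^*(\widehat{\mathcal G}).$$
In particular, under the hypothesis of Theorem 1,
$$\mathfrak R_S(\widehat{\mathcal H})=O\Bigl(aC\,\frac{\sqrt{\ln(nr)}\,\ln^{\rho+1/2}(n)}{\sqrt n}\Bigr).$$

**Remark 1.** We prove both theorems in a more general form. Bag $i$ may have its own aggregator of entropy at most $H_i$, in which case $H=1+\frac1n\sum_iH_i$. The functions $f_1$ and $f_2$ need not be bounded. The statements above follow from Lemma 2 and the concavity of the logarithm.

### 4.3 Lower bounds

**Theorem 4.** Let $n,r\ge1$, $p\in[1,\infty]$ and $\ell=\lfloor\min\{p,1+\log_2r,n\}\rfloor$. There is a linear MIL problem with $a=b=C_1=C_2=1$, and a sample of $n$ bags of size at most $r$, such that $\mathfrak R_S(\widehat{\mathcal H})\ge\frac18\sqrt{\ell/n}$.

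*Proof.* Take orthonormal vectors $e_v$ indexed by $v\in\{0,1\}^\ell$. For $s\in[\ell]$, let the $s$-th bag be $\{e_v\mid v_s=1\}$, with label $1$. Its size is $2^{\ell-1}\le r$. Let $f_2(c)$ be $c-1$ clipped to $[-1,1]$, and let $f_1(c)$ be $c+1$ clipped to $[0,1]$. The loss of $w=e_v$ on bag $s$ is $2^{-(\ell-1)/p}v_s$, and $2^{-(\ell-1)/p}\ge1/2$.

Repeat each bag at least $\lfloor n/\ell\rfloor\ge n/(2\ell)$ times, and let $\xi_s$ be the sum of the signs of the copies of bag $s$. Choose $v_s=1$ exactly when $\xi_s>0$. By (F2),
$$n\mathfrak R_S(\widehat{\mathcal H})\ge\frac12\sum_s\mathbb E(\xi_s)_+\ge\frac18\sqrt{n\ell}.\qquad∎$$

Since also $\mathfrak R_S(\widehat{\mathcal H})\le1$, the worst-case complexity of linear MIL with unit parameters is
$$\Theta\Bigl(\sqrt{\min\{p,\ln 2r,n\}/n}\Bigr).$$
The next theorem shows that this rate does not follow from the single-instance complexity alone.

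**Theorem 5.** Let $n\ge2^{16}$ and $(\log_2n)^{20}\le r\le2^{\sqrt n}$. There is a MIL problem with $p=\infty$ and $a=b=1$, and a sample of $n$ bags of size at most $r$, such that
$$\mathfrak R_m^*(\widehat{\mathcal G})\le\frac4{\sqrt m}\ \ \text{for all }m,\qquad\mathfrak R_S(\widehat{\mathcal H})\gtrsim\sqrt{\frac{\ln n\cdot\ln r}{n}}.$$

Hence, for each fixed $c>0$, Theorem 3 is optimal up to a constant factor when $p=\infty$ and $n^c\le r\le2^{\sqrt n}$.

## 5 MIL-reducible examples

### 5.1 The existing problems

**Problem setting.** Inputs and items have norm at most $C_2$. The parameter, either $w$ or $W=(w_1,\dots,w_k)$, has Euclidean norm at most $C_1$. The function $\Gamma:\mathbb R\to[0,1]$ is $L$-Lipschitz, and $k\ge2$. In ranking, every item set $x$ has at least two items, $k$ is their average number, and $v^*$ is the selected item. A sign $\gamma\in\{-1,1\}$ is given with each example and records the type of feedback.

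| Problem | Loss |
|---|---|
| Multi-class learning | $\Gamma\bigl(-\max_{j\ne y}\langle w_j-w_y,x\rangle\bigr)$ |
| Complementarily labeled learning | $\Gamma\bigl(\gamma\max_{j\ne y}\langle w_j-w_y,x\rangle\bigr)$ |
| Multi-label learning with perfectionistic loss | $\max_j\Gamma(-y^j\langle w_j,x\rangle)$ |
| Top-1 ranking, with or without negative feedback | $\Gamma\bigl(-\gamma\max_{v\in x\setminus\{v^*\}}\langle w,v-v^*\rangle\bigr)$ |

**Corollary 6.** For each of these problems, the loss class has empirical Rademacher complexity $\lesssim LC_1C_2\sqrt{\ln k/n}$.

*Proof.* We use the reductions of Suehiro and Takimoto [2022], with $p=\infty$. The bag is $\{(e_j-e_y)\otimes x\}_{j\ne y}$ for the first two problems, and $\{v-v^*\}_{v\ne v^*}$ for ranking. In these cases, take $f_2(c)=c/(2C_1C_2)$, clipped to $[-1,1]$, and $f_1(c)=\Gamma(2C_1C_2c)$. The label is the sign in front of the maximum.

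For the perfectionistic loss, take the bag $\{-y^je_j\otimes x\}_j$, the label $1$, $f_2=\Gamma$, and $f_1$ equal to clipping to $[0,1]$.

In all cases $ab=L$, $r\le k$, and the instances have norm at most $2C_2$. Apply Theorem 2. ∎

The corresponding bounds from Theorem 1 are of order $\ln(nk)\ln(n)/\sqrt n$. Risk bounds follow from (1).

For top-1 ranking, Corollary 6 is tight when $n\ge\ln k$. To see this, add $v^*=0$ to each bag in the proof of Theorem 4, take $\gamma=1$, and let $\Gamma(c)$ be $-c$ clipped to $[0,1]$.

Ordinary multi-label learning and multi-task learning have $p=1$. There Theorem 2 gives $O(LC_1C_2/\sqrt n)$, which also follows directly from contraction.

### 5.2 Application to further losses

Let $\Phi(x,j)$ be a feature map with $\|\Phi(x,j)\|\le C_2$, where $j$ ranges over $k\ge2$ outputs. Let $\Delta(y,j)$ be an arbitrary cost, and put $v_j=\langle w,\Phi(x,j)-\Phi(x,y)\rangle$ with $\|w\|\le C_1$.

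**Corollary 7.** The classes of softmax losses $\ln\sum_je^{v_j}$ and of structured hinge losses $\max_j(v_j+\Delta(y,j))$ have empirical Rademacher complexity $\lesssim C_1C_2\sqrt{\ln k/n}$.

*Proof.* Both functions of $v$ are convex, and their subgradients are probability vectors. Hence they have entropy at most $\ln k$, and Remark 1 applies. ∎

## 6 Kernelized extension

Theorem 2 holds in every Hilbert space. Therefore, Corollaries 6 and 7 hold for every kernel whose diagonal is at most $C_2^2$, with the same constants. The hypothesis classes in Corollary 6 are those of Suehiro and Takimoto [2022], so their representer theorem is unaffected.

## 7 Discussion

### 7.1 Related work

**MIL and general classes:** Sabato and Tishby [2012] use covering numbers and allow any aggregator that is Lipschitz in the supremum norm. Our results require convexity, which every $\Psi_p$ has. The bags in Theorem 4 adapt the idea behind their logarithmic lower bound on the VC dimension. Foster and Rakhlin [2019] combine Dudley's integral with the entropy estimate of Rudelson and Vershynin [2006]. Applied to MIL, that argument gives the factor $\ln n\cdot\ln^{1/2+\delta}(nr)$. Aiyer et al. [2026] and Alon et al. [2026] sharpen the scale in such entropy estimates, whereas our gain comes from treating all scales jointly.

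**Linear classes:** Lei et al. [2019] obtain a bound of order $\ln^{3/2}(nk)/\sqrt n$ for multi-class learning. Appert and Catoni [2021] linearize $k$-means and obtain $\ln(n/k)\sqrt{k\ln k/n}$. Attias and Kontorovich [2024] record the same bound, due to Zhivotovskiy, for maxima of $k$ hyperplanes. In our notation, these correspond to a factor $\ln n\sqrt{\ln r}$. Generic chaining on uniformly convex sets, used for sums of maxima by Lee [2023], replaces the number of scales by its square root but does not remove it.

A recent preprint [arXiv:2612.45100] studies optimal rates for $k$-means and records a lower bound of order $\sqrt{k\ln k/n}$ on the Rademacher complexity of that problem. We have not compared its upper bounds, or those of the work it cites, with Theorem 2. We claim no priority for $k$-means or for maxima of $k$ hyperplanes.

**Information-theoretic methods:** Liu [2025] and Liu and Zadik [2026] characterize Gaussian and Bernoulli suprema through rate-distortion functions. Lemma 3 below follows from the classical optimality condition for rate-distortion channels and mixture likelihoods [Lindsay, 1983]. It is close in spirit to the measure decompositions of Eldan [2020] and El Alaoui and Montanari [2022]. Charging errors to information about a maximizer is an idea of Russo and Van Roy [2016]. The proof of Theorem 3 combines Maurey's sampling method with a telescoping argument inspired by van Handel [2018].

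### 7.2 Conclusion and future work

We determined the worst-case Rademacher complexity of linear MIL for all $n$, $r$ and $p$. For arbitrary classes, we determined the optimal factor for the maximum over bags of polynomial size.

A gap remains for arbitrary classes and smaller bags. When $(\log_2n)^{20}\le r\le n^{o(1)}$, the optimal factor lies between $\sqrt{\ln n\ln r}$ and $\ln n$. We also do not prove that $\sqrt{\ln k}$ is necessary for the special bags of multi-class learning. The absolute constants have not been optimized.

## Appendix A. Proof of Lemma 2

Every probability vector on $[m]$ satisfies $\mathrm{KL}(q\|u)\le\ln m$. For $p=\infty$, let $s=q$ be the point mass at a maximizing coordinate. If $p=1$ or $v=(-1,\dots,-1)$, take $s=q=u$.

Otherwise let $p'=p/(p-1)$ and
$$s_j=\frac1m\Bigl(\frac{1+v_j}{1+\Psi_p(v)}\Bigr)^{p-1}.$$
Then $\|ms\|_{L_{p'}(u)}=1$ and $\sum_js_j(1+v_j)=1+\Psi_p(v)$. Hölder's inequality gives the subgradient inequality, and also $\sum_js_j\le1$.

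Put $q=s+(1-\sum_js_j)u$, so that $\|mq\|_{L_{p'}(u)}\le2$. By Jensen's inequality,
$$\mathrm{KL}(q\|u)\le\frac1{p'-1}\ln\sum_jq_j(mq_j)^{p'-1}=p\ln\|mq\|_{L_{p'}(u)}\le p.\qquad∎$$

## Appendix B. Proof of Theorem 2

### B.1 Observations with sub-Gaussian posteriors

For a positive definite matrix $M$, write $\|v\|_M^2=v^\top Mv$.

**Lemma 3.** Let $w$ be a finitely valued random vector in $\mathbb R^d$, and let $M\succ0$. There is a finitely valued random vector $Y$, jointly distributed with $w$, such that $\mathbb E[w\mid Y]=Y$ and
$$\mathbb E\bigl[e^{\langle v,w-Y\rangle}\mid Y\bigr]\le e^{v^\top M^{-1}v/2}\ \ \text{for all }v,\qquad I(w;Y)\le\tfrac12\mathbb E\|Y-\mathbb Ew\|_M^2.$$

*Proof.* Regard $\phi_y(w)=e^{-\|w-y\|_M^2/2}$ as a function on the support of $w$. The set $\{\phi_y\mid y\in\mathbb R^d\}\cup\{0\}$ is compact. Let $Z$ maximize $\mathbb E\ln Z(w)$ over its convex hull. Then $Z>0$. Moreover, $Z=\sum_y\pi(y)\phi_y$ for a finitely supported probability measure $\pi$, since removing any weight on $0$ would increase $Z$.

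Differentiating in the direction $\phi_y-Z$ gives
$$\mathbb E[\phi_y(w)/Z(w)]\le1\quad\text{for all }y\in\mathbb R^d.\tag{3}$$
The $\pi$-average of the left side is $1$, so equality holds on the support of $\pi$.

Define $\Pr(Y=y\mid w)=\pi(y)\phi_y(w)/Z(w)$. Then $Y\sim\pi$, and the law of $w$ given $Y=y$ has density $\phi_y/Z$ with respect to the law of $w$. We have
$$\phi_{y+M^{-1}v}(w)=\phi_y(w)\,e^{\langle v,w-y\rangle-v^\top M^{-1}v/2}.$$
Thus (3) at $y+M^{-1}v$ is the claimed exponential bound. Its expansion at $v=0$ gives $\mathbb E[w\mid Y]=Y$.

Finally, comparing $Z$ with $\phi_{\mathbb Ew}$ gives
$$I(w;Y)=\mathbb E\ln\frac{\phi_Y(w)}{Z(w)}\le\tfrac12\mathbb E\|w-\mathbb Ew\|_M^2-\tfrac12\mathbb E\|w-Y\|_M^2=\tfrac12\mathbb E\|Y-\mathbb Ew\|_M^2.\qquad∎$$

### B.2 Construction of the scheme

By (F1), we remove $f_1$ and the labels at the cost of a factor $a$. We project $w$ onto the span of the instances and rescale. Thus the space is $\mathbb R^d$, with $\|w\|\le1$ and $\|z_{ij}\|\le1$.

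Let $h_i(w)$ be the aggregated value of bag $i$, divided by $bC_1C_2$. By (2), there are probability vectors $q_i(w)$ with $\mathrm{KL}(q_i(w)\|u)\le H_i$ and
$$h_i(w)-h_i(w')\le\sum_jq_{ij}(w)\,|\langle z_{ij},w-w'\rangle|.\tag{4}$$
It suffices to treat finite sets of parameters. Let $w=w(\sigma)$ be the maximizer in Definition 2. We construct an observation scheme with
$$\sum_{k\ge1}2^{-k}D_k\lesssim1,\qquad\sum_{k\ge0}2^kV_k\lesssim H.\tag{5}$$
The theorem then follows from Lemma 1 with $\lambda=2$ and $K\to\infty$.

Given $w$, draw a *witness* $\zeta=(i,j)$ with probability $q_{ij}(w)/n$, conditionally independently of the observations. Comparing this law with $(i,j)\mapsto1/(nr_i)$ gives $I(\zeta;w)\le H$.

Let $P_k$ be the law of $\zeta$ given $Y_{\le k}$, and let $\iota_k=I(\zeta;Y_{\le k})$. Then
$$0=\iota_0\le\iota_1\le\dots\le H,\qquad\mathbb E\,\mathrm{KL}(P_{k'}\|P_k)=\iota_{k'}-\iota_k\quad(k\le k').\tag{6}$$
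The matrices $A_k=\sum_\omega P_k(\omega)z_\omega z_\omega^\top$ form a martingale, and $\operatorname{tr}A_k\le1$.

For $k\ge1$, we obtain $Y_k$ by applying Lemma 3 to the law of $w$ given $Y_{<k}$, with
$$M_k=2^k\max\bigl\{1,(2^kA_{k-1})^{1/2}\bigr\}.$$
The maximum is applied to the eigenvalues. Put $Y_0=\mathbb Ew$, $\Delta_k=Y_k-Y_{k-1}$ and $\nu_k=\mathbb E\|\Delta_k\|^2$.

Since $Y_k=\mathbb E_kw$, we have $\sum_k\nu_k\le1$. By Lemma 3, the covariance of $w$ given $Y_{\le k}$ is at most $2^{-k}\mathrm{Id}$, and this also holds for $k=0$. In particular, $Y_k\to w$ in $L_2$. By Jensen's inequality,
$$\mathbb E_ke^{\langle v,\Delta_{k+1}\rangle}\le e^{v^\top M_k^{-1}v/2}\qquad(k\ge1).\tag{7}$$

### B.3 The information cost

For $k\ge1$ and $l\in\mathbb Z$, let $\Pi_{k,l}$ be the spectral projection of $A_{k-1}$ for the interval $[2^{l-k},2^{l-k+1})$. Let $\tau_{k,l}=\mathbb E\operatorname{tr}(\Pi_{k,l}A_{k-1})$.

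**Lemma 4.** For every $l$, we have $\sum_{k\ge1}\tau_{k,l}\le8$.

*Proof.* For $\mu>0$, the function $F_\mu(A)=\operatorname{tr}[A(\mathrm{Id}+\mu A)^{-1}]$ is nonnegative and concave on positive semidefinite matrices. An eigenvalue $\alpha$ contributes
$$\alpha\cdot\frac{\mu\alpha}{(1+\mu\alpha)(1+2\mu\alpha)}$$
to $F_\mu(A)-F_{2\mu}(A)$. This is nonnegative, and it is at least $\alpha/8$ when $1\le\mu\alpha<2$.

With $\mu_k=2^{k-l}$, concavity and the martingale property give
$$\tfrac18\tau_{k,l}\le\mathbb EF_{\mu_k}(A_{k-1})-\mathbb EF_{\mu_{k+1}}(A_{k-1})\le\mathbb EF_{\mu_k}(A_{k-1})-\mathbb EF_{\mu_{k+1}}(A_k).$$
The sum over $k$ telescopes and is at most $\operatorname{tr}A_0\le1$. ∎

The conditional covariance of $\Delta_k$ given $Y_{<k}$ is at most $2^{1-k}\mathrm{Id}$. Hence Lemma 3 yields
$$D_k\le\tfrac12\mathbb E\|\Delta_k\|_{M_k}^2\le2^{k-1}\nu_k+\mathbb E\operatorname{tr}(2^{-k}M_k-\mathrm{Id}).$$
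An eigenvalue $\alpha$ of $A_{k-1}$ in a block $l<0$ contributes nothing to the trace. In a block $l\ge0$, it contributes at most $(2^k\alpha)^{1/2}\le2^{k-l/2}\alpha$. Therefore
$$2^{-k}D_k\le\tfrac12\nu_k+\sum_{l\ge0}2^{-l/2}\tau_{k,l}.$$
Lemma 4 now gives the first half of (5).

### B.4 The approximation error

For $k\ge1$ and a fixed index $\omega=(i,j)$, let
$$U_k(\omega)=2^{k/2}\langle z_\omega,\Delta_{k+1}\rangle.$$
At level $k$, write $|X|_s=(\mathbb E_k|X|^s)^{1/s}$. Define
$$\gamma_k=\mathbb E\sum_\omega P_{k-1}(\omega)\,|U_k(\omega)|_3^2.$$

**Lemma 5.** $\sum_{k\ge1}\gamma_k\lesssim1$.

*Proof.* If $P_{k-1}(\omega)>0$, then $z_\omega$ lies in the range of $A_{k-1}$. For such $\omega$ we have $U_k=\sum_lU_{k,l}$, where
$$U_{k,l}(\omega)=2^{k/2}\langle\Pi_{k,l}z_\omega,\Delta_{k+1}\rangle.$$
By (7), $U_{k,l}(\omega)$ is conditionally sub-Gaussian with variance parameter at most $2^{-l_+/2}\|\Pi_{k,l}z_\omega\|^2$. Thus
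$$\mathbb EP_{k-1}|U_{k,l}|_6^2\lesssim2^{-l_+/2}\tau_{k,l}.\tag{8}$$
Let $\gamma_{k,l}=\mathbb EP_{k-1}|U_{k,l}|_3^2$. For $l\ge0$, (8) and Lemma 4 give $\sum_k\gamma_{k,l}\lesssim2^{-l/2}$.

For $l<0$, we also use
$$\mathbb EP_{k-1}|U_{k,l}|_2^2=2^k\,\mathbb E\bigl[\Delta_{k+1}^\top\Pi_{k,l}A_{k-1}\Pi_{k,l}\Delta_{k+1}\bigr]\le2^{l+1}\nu_{k+1}.$$
Since $|X|_3^2\le|X|_2|X|_6$, Cauchy–Schwarz gives $\gamma_{k,l}\lesssim2^{l/2}\sqrt{\nu_{k+1}\tau_{k,l}}$. Hence $\sum_k\gamma_{k,l}\lesssim2^{l/2}$.

Finally, Minkowski's inequality gives
$$\Bigl(\sum_k\gamma_k\Bigr)^{1/2}\le\sum_l\Bigl(\sum_k\gamma_{k,l}\Bigr)^{1/2}\lesssim\sum_l2^{-|l|/4}\lesssim1.\qquad∎$$

By (4), $V_0\le4$. For $k\ge1$, let $w'$ be drawn from the law of $w$ given $Y_{\le k}$, conditionally independently of $(w,\zeta)$. Symmetry, (4) and Jensen's inequality give
$$\begin{aligned}V_k&=\frac1n\sum_i\mathbb E\bigl(h_i(w)-h_i(w')\bigr)_+^2\le\mathbb E\langle z_\zeta,w-w'\rangle^2\\&=\mathbb E\langle z_\zeta,w-Y_k\rangle^2+\mathbb E\langle z_\zeta,w'-Y_k\rangle^2.\end{aligned}\tag{9}$$

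**The first term of (9).** Let $\epsilon_k^2=\mathbb E\,U_k(\zeta)^2=\mathbb EP_{k+1}U_k^2$. For fixed $\omega$, (7) gives $\mathbb E_ke^{sU_k}\le e^{s^2/2}$ for all real $s$. Averaging over a centered Gaussian $s$ of variance $1/2$ gives $\mathbb E_ke^{U_k^2/4}\le\sqrt2$. By Hölder's inequality,
$$12\,\mathbb E_k\bigl(e^{U_k^2/12}-1\bigr)\le\mathbb E_k\bigl[U_k^2e^{U_k^2/12}\bigr]\le2|U_k|_3^2.$$
Apply (F4) to $P_{k+1}$, $P_{k-1}$ and $f=U_k^2/12$, and use $\ln c\le c-1$. This gives
$$\epsilon_k^2\le12(\iota_{k+1}-\iota_{k-1})+2\gamma_k.$$
By (6) and Lemma 5, $\sum_k\epsilon_k^2\lesssim H$. Since $w-Y_k=\sum_{j\ge0}\Delta_{k+j+1}$, we conclude that
$$\sum_{k\ge1}2^k\,\mathbb E\langle z_\zeta,w-Y_k\rangle^2\le\sum_{k\ge1}\Bigl(\sum_{j\ge0}2^{-j/2}\epsilon_{k+j}\Bigr)^2\lesssim H.$$

**The second term of (9).** By conditional independence and the orthogonality of martingale increments,
$$2^k\,\mathbb E\langle z_\zeta,w'-Y_k\rangle^2=\sum_{j\ge0}2^{-j}\,\mathbb EP_kU_{k+j}^2.$$
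The function $f(\omega)=\mathbb E_{k+j}U_{k+j}(\omega)^2$ takes values in $[0,1]$. Therefore
$$P_kf\le2P_{k+j-1}f+2\sum_\omega\Bigl(\sqrt{P_k(\omega)}-\sqrt{P_{k+j-1}(\omega)}\Bigr)^2.$$
By (F4) and (6),
$$\mathbb EP_kU_{k+j}^2\le2\gamma_{k+j}+2|\iota_{k+j-1}-\iota_k|.$$
For fixed $j$, the sum over $k\ge1$ is $\lesssim1+|j-1|H$. The sum over $j$ with weights $2^{-j}$ is therefore $\lesssim H$.

This proves the second half of (5), and hence Theorem 2. ∎

## Appendix C. Proof of Theorem 3

### C.1 Settings

Identify a function in $\widehat{\mathcal G}$ with the array $t=(t_{ij})$ of its values on the instances, and write $t_i=(t_{ij})_j$. It suffices to treat a finite set $T$ of such arrays. Let $h_i(t)$ be the aggregated value of bag $i$, and let $s_i(t),q_i(t)$ be as in Definition 3. We again remove $f_1$ and the labels by (F1). Put $\kappa=\sqrt n\,\mathfrak R_n^*(\widehat{\mathcal G})$, which we may assume is finite.

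**Lemma 6.** For $m\le n$, index pairs $\omega_1,\dots,\omega_m$ and real numbers $c_1,\dots,c_m$,
$$\mathbb E\sup_{t\in T}\sum_l\sigma_lc_lt_{\omega_l}\le3\kappa\Bigl(\sum_lc_l^2\Bigr)^{1/2}.$$

*Proof.* Normalize so that $\sum_lc_l^2=n$. Let $\xi_l$ be independent sums of $\lceil c_l^2\rceil$ signs. By (F2), $|c_l|\le\sqrt2\,\mathbb E|\xi_l|$. By (F1), symmetry and Jensen's inequality, the left side is at most $\sqrt2\,\mathbb E\sup_t\sum_l\xi_lt_{\omega_l}$. This sum involves at most $2n$ signs. Splitting them into two groups of at most $n$ gives the bound $2\sqrt2\,\kappa\sqrt n$. ∎

The case $m=1$ shows that $|t_{ij}-t'_{ij}|\le6\kappa$ for $t,t'\in T$. So the case $\kappa=0$ is trivial. Otherwise we divide $t$ and $h$ by $\kappa$, and may assume that $\kappa=1$. Then every $t_{ij}$, and by (2) every $h_i(t)$, varies by at most $6$ over $T$.

Let
$$\rho_k=12\cdot8^{-k},\qquad m_k=10^8\cdot64^k.$$
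If $n<m_1$, the theorem follows from the bound on the variation of $h_i$. Otherwise let $K\ge1$ be the largest integer with $m_K\le n$.

**Minorants.** For $t'\in T$, the tangent
$$\tau_i^{t'}(t)=h_i(t')+\langle s_i(t'),t_i-t'_i\rangle$$
is at most $h_i(t)$. A *minorant* is a map $\psi:T\to\mathbb R^n$ whose $i$-th coordinate is such a tangent, where $t'$ may depend on $i$.

We can write $\langle s_i(t'),t_i\rangle=\mathbb E[\varepsilon t_{ij}]$, where $j\sim q_i(t')$ and $\varepsilon$ is a sign with conditional mean $s_{ij}(t')/q_{ij}(t')$. Apply Jensen's inequality, and then Lemma 6 conditionally on these indices and signs and on the values $|G_i|$. This gives $\mathbb E\sup_t\langle G,\psi(t)\rangle\le3\sqrt n$. By (F3),
$$\psi(T)\text{ has a }\delta\text{-net }N\text{ in }\|\cdot\|_n\text{ with }\ln|N|\lesssim\delta^{-2}.\tag{10}$$
We fix such a net for every $\psi$ and $\delta$.

**Witness measures.** The rounded value $\bar h_i(t)=\lfloor nh_i(t)\rfloor/n$ ranges over a set $\Lambda_i$ with $|\Lambda_i|\le8n$. Let
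$$\Omega=\{(i,j,\varepsilon,v)\mid i\in[n],\ j\in[r_i],\ \varepsilon=\pm1,\ v\in\Lambda_i\}.$$
Let $U$ be the law on $\Omega$ that picks $i$ uniformly, and then the other coordinates uniformly. Let $Q_t$ be the law that picks $i$ uniformly, $j\sim q_i(t)$, $\varepsilon$ with conditional mean $s_{ij}(t)/q_{ij}(t)$, and $v=\bar h_i(t)$. Then
$$\mathrm{KL}(Q_t\|U)\le\bar H:=H+\ln(16n).\tag{11}$$

### C.2 Construction of the scheme

Let $t=t(\sigma)$ be the maximizer. After round $k$, the observations determine a minorant $\psi^k$ and a closed convex set $\mathcal C_k$ of probability measures on $\Omega$. We maintain, with probability one,
$$Q_t\in\mathcal C_k,\qquad\|h(t)-\psi^k(t)\|_n\le\rho_k.\tag{12}$$
For $k=0$, take all probability measures and any minorant. Round $k\in[K]$ has three steps.

**Step 1.** Reveal a point $c$ of the $(\rho_k/8)$-net of $\psi^{k-1}(T)$ with $\|c-\psi^{k-1}(t)\|_n\le\rho_k/8$. Then
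$$\|h(t)-c\|_n\le9\rho_k.\tag{13}$$
Define $\theta_k(i,j,\varepsilon,v)=(v-c_i)_+$ and
$$\mathcal C_k'=\{P\in\mathcal C_{k-1}\mid P\theta_k^2\le100\rho_k^2\}.$$
By (13), $Q_t\in\mathcal C_k'$. On signed measures, define the seminorms
$$N_k(\mu)=\sup_{t',t''\in T}\mu\bigl[\theta_k\,\varepsilon\,(t'_{ij}-t''_{ij})\bigr],\qquad\|\mu\|_{(k)}=100\sum_{l=1}^k4^{k-l}\rho_l^{-2}N_l(\mu).$$

**Step 2.** Let $P_k$ minimize $\mathrm{KL}(\cdot\|U)$ over
$$\{P\in\mathcal C_k'\mid\|P-Q_t\|_{(k)}\le1\}.\tag{14}$$
Consider $m_k$ independent draws from $P_k$, with empirical measure $\widehat P$. For all $l\le k$, we have $P_k\theta_l^2\le100\rho_l^2$. Symmetrization and Lemma 6 therefore give
$$\mathbb EN_l(\widehat P-P_k)\le12\sqrt{P_k\theta_l^2/m_k}\le120\rho_l/\sqrt{m_k}.$$
It follows that
$$\mathbb E\|\widehat P-P_k\|_{(k)}\le\frac{12000}{\rho_k\sqrt{m_k}}\sum_{l\le k}2^{l-k}\le\frac12.$$
So the event $\mathcal E=\{\|\widehat P-P_k\|_{(k)}\le1\}$ has probability at least $1/2$. Reveal a sample from $P_k^{\otimes m_k}$ conditioned on $\mathcal E$, and put
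$$\mathcal C_k=\{P\in\mathcal C_k'\mid\|P-\widehat P\|_{(k)}\le2\}.$$
This set contains $Q_t$, and its diameter in $\|\cdot\|_{(k)}$ is at most $4$.

**Step 3.** Let $t'$ be the first element of $T$, in a fixed order, with $Q_{t'}\in\mathcal C_k$. It is determined by the observations. Reveal a point $c'$ of the $(\rho_k/8)$-net of $\tau^{t'}(T)$ with $\|c'-\tau^{t'}(t)\|_n\le\rho_k/8$. Set
$$\psi_i^k=\begin{cases}\tau_i^{t'}&\text{if }c_i'>c_i,\\ \psi_i^{k-1}&\text{otherwise.}\end{cases}$$

The observation $Y_k$ consists of $c$, the sample, and $c'$.

### C.3 The approximation error

We verify the second half of (12). For a bag $i$, put
$$X_i=(h_i(t)-c_i)_+,\qquad X_i'=(h_i(t')-c_i)_+,\qquad Z_i=X_i-(\tau_i^{t'}(t)-c_i)_+.$$
Then $0\le Z_i\le X_i$ and $h_i(t)\le\max\{c_i,\tau_i^{t'}(t)\}+Z_i$. By the definition of the tangents,
$$\langle s_i(t),t_i-t_i'\rangle\ge h_i(t)-h_i(t'),\qquad\langle s_i(t'),t_i'-t_i\rangle=h_i(t')-\tau_i^{t'}(t).$$
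Multiply these by $X_i$ and $X_i'$, respectively, and add. We obtain
$$\begin{aligned}\langle X_is_i(t)-X_i's_i(t'),\,t_i-t_i'\rangle&\ge X_i^2-X_iX_i'+X_i'^2-X_i'(X_i-Z_i)\\&=(X_i-X_i'-Z_i/2)^2+X_iZ_i-Z_i^2/4\\&\ge\tfrac34Z_i^2.\end{aligned}$$

Replacing $h_i$ by $\bar h_i$ in $X_i$ and $X_i'$ changes the left side by at most $12/n$. After this replacement, its average over $i$ equals $(Q_t-Q_{t'})[\theta_k\varepsilon(t_{ij}-t'_{ij})]$. Both measures lie in $\mathcal C_k$, and $n\ge m_k$. Hence
$$\tfrac34\|Z\|_n^2\le N_k(Q_t-Q_{t'})+\frac{12}n\le0.04\rho_k^2+\frac{12}{m_k}\le0.041\rho_k^2.$$
Thus $\|Z\|_n\le\rho_k/4$.

Let $\delta_i=|c_i-\psi_i^{k-1}(t)|$ and $\delta_i'=|c_i'-\tau_i^{t'}(t)|$. Then
$$h_i(t)\le\max\{c_i,c_i'\}+\delta_i'+Z_i,\qquad\psi_i^k(t)\ge\max\{c_i,c_i'\}-\delta_i-\delta_i'.$$
Therefore $0\le h_i(t)-\psi_i^k(t)\le Z_i+\delta_i+2\delta_i'$, and $\|h(t)-\psi^k(t)\|_n\le\frac58\rho_k$. This proves (12).

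By (13), $V_k\le81\rho_k^2$ for $k\in[K]$. The same bound holds for $V_0\le36$. Consequently,
$$\sum_{k=1}^K64^kV_{k-1}\lesssim K,\qquad V_K\lesssim1/n.\tag{15}$$

### C.4 The information cost

Let $R_k$ minimize $\mathrm{KL}(\cdot\|U)$ over $\mathcal C_k$, and put $J_k=\mathrm{KL}(R_k\|U)$. By (11) and (12), $0=J_0\le\dots\le J_K\le\bar H$. Set $J_{K+1}=\bar H$.

We claim that $\mathrm{KL}(P_k\|U)\le J_{k+1}$. For $k=K$, this holds because $Q_t$ belongs to (14). For $k<K$, we have $R_{k+1}\in\mathcal C_k'$ and
$$\|R_{k+1}-Q_t\|_{(k)}\le\tfrac14\|R_{k+1}-Q_t\|_{(k+1)}\le1.$$
So $R_{k+1}$ belongs to (14), which proves the claim. Since $P_k\in\mathcal C_{k-1}$, (F5) gives
$$\mathrm{KL}(P_k\|R_{k-1})\le J_{k+1}-J_{k-1}.\tag{16}$$

For probability measures $\mu,\pi$ and an event $\mathcal E$, splitting the relative entropy over $\mathcal E$ and its complement gives
$$\mu(\mathcal E)\,\mathrm{KL}\bigl(\mu(\cdot\mid\mathcal E)\,\|\,\pi\bigr)\le\mathrm{KL}(\mu\|\pi)+\ln2.$$
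We apply this with $\mu=P_k^{\otimes m_k}$ and $\pi=R_{k-1}^{\otimes m_k}$. The measure $\pi$ is determined by the earlier observations. Hence, by (16), the conditional mutual information between $t$ and the sample of Step 2 is at most
$$2m_k\,\mathbb E[J_{k+1}-J_{k-1}]+2\ln2.$$
By (10), Steps 1 and 3 contribute $\lesssim64^k$. Summing over $k$, we get
$$\sum_{k=1}^K64^{-k}D_k\lesssim K+\bar H.$$

We combine this with (15) in Lemma 1, taking $\lambda=64$. The result is
$$\frac1n\mathbb E\langle\sigma,h(t)\rangle\lesssim\sqrt{K(K+\bar H)/n}.$$
Since $K\lesssim\ln(2n)$, restoring the factors $\kappa$ and $a$ completes the proof. ∎

## Appendix D. Proof of Theorem 5

The class has about $\ln n$ levels. The instances on which a function is nonzero at one level are determined by codewords of its earlier levels. A bag contains all possible codeword symbols, so the maximum finds the relevant instance at every level. A fixed sample of single instances cannot do so.

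### D.1 Construction of the class

Let
$$K=\lfloor\tfrac18\log_2n\rfloor,\qquad\ell=\lfloor\tfrac1{20}\log_2r\rfloor,\qquad d_k=4^kK.$$
The assumptions give $K\ge2$, $\ell\ge\log_2K$, and $Kd_K\ell\le16^K\ell\le n$.

The functions are indexed by $\chi=(\chi_1,\dots,\chi_K)$, where $\chi_k=(\chi_{k,i})_{i\in[d_k]}$ and $\chi_{k,i}\in\{0,1\}^\ell$. We call $\chi_{\le k}$ the prefix of length $k$. It has at most $\frac43d_k\ell$ bits.

Let $J$ be the least power of two with $J\ge\log_2K$. For $j\in\{1,2,4,\dots,J\}$, put
$$\ell_j=\lceil3\cdot2^{-j}\ell\rceil+j+2.$$
For each such $j$ and each $k$ with $j<k\le K$, choose a code $E_{k,j}$ that maps prefixes of length $k-j$ to $(\{0,1\}^{\ell_j})^{d_k}$. We require that the codewords of distinct prefixes agree in at most $N=2^{-j}d_k$ positions.

A uniformly random code has this property with positive probability. Indeed, there are at most $2^{3\cdot2^{-j}\ell N}$ pairs of prefixes. Each pair agrees in at least $N$ positions with probability at most
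$$\binom{d_k}N2^{-\ell_jN}\le(e\,2^{j-\ell_j})^N.$$
The product of these two bounds is at most $(e/4)^N<1$.

An instance of level $k$ is a tuple $(k,i,v,\tau)$. Here $i\in[d_k]$, $v\in\{0,1\}^\ell$, and $\tau$ contains one symbol for each code $E_{k,j}$. The number of bits in $\tau$ is at most
$$\sum_j\ell_j\le3\ell+8J\le19\ell.$$
Let $g_{\chi,k}$ be equal to $d_k^{-1/2}$ on the $d_k$ instances
$$\bigl(k,\ i,\ \chi_{k,i},\ (E_{k,j}(\chi_{\le k-j})_i)_j\bigr),\qquad i\in[d_k],$$
and equal to $0$ elsewhere. Put $g_\chi=\sum_kg_{\chi,k}$ and $\mathcal G=\{g_\chi\}$. Let $f_1$ and $f_2$ both be clipping to $[0,1]$, so that $\widehat{\mathcal G}=\mathcal G$.

As a vector indexed by the instances, $g_{\chi,k}$ has unit Euclidean norm, and it depends only on $\chi_{\le k}$. For every integer $1\le j<k$,
$$\chi_{\le k-j}\ne\chi'_{\le k-j}\quad\Longrightarrow\quad\langle g_{\chi,k},g_{\chi',k}\rangle\le\eta_j:=2^{-j/2}+1/K.\tag{17}$$
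To see this, use the code $E_{k,j'}$, where $j'$ is the largest power of two not exceeding $\min\{j,J\}$. Either $j'>j/2$ or $j'=J$, so $2^{-j'}\le\eta_j$. Note that $\sum_{j\le K}\eta_j\le4$.

### D.2 The complexity on single instances

Fix a sample of $m$ instances. Let $\xi(z)$ be the sum of the signs of the copies of $z$. Let $\beta=|\xi|$, and let $\beta_k$ be its restriction to level $k$. Then $\mathbb E\|\beta\|^2=m$. We condition on $\beta$. The signs of the nonzero entries of $\xi$ remain independent and uniform.

For $1\le j<k\le K$, call a prefix of length $k-j$ *$(k,j)$-heavy* if it has an extension $\chi$ with
$$\langle g_{\chi,k},\beta_k\rangle>\sqrt{2\eta_j}\,\|\beta_k\|.$$
We count such prefixes as in the Johnson bound. Suppose there are $M\ge1$ of them, and sum the vectors $g_{\chi,k}$ over one such extension of each. Cauchy–Schwarz and (17) give $2\eta_jM^2\le M+\eta_jM^2$, so $M\le K$. Hence there are at most $K^3$ prefixes that are empty or heavy for some $(k,j)$.

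Given $\chi$, let $k_0$ be the length of its longest heavy prefix, with $k_0=0$ if there is none. The prefix of length $k_0+1$, if it exists, is not heavy for any pair. Therefore
$$\sum_{k>k_0}\langle g_{\chi,k},\xi\rangle\le\|\beta_{k_0+1}\|+\sum_{j=1}^{K-k_0-1}\sqrt{2\eta_j}\,\|\beta_{k_0+1+j}\|\le3\|\beta\|,$$
where $\beta_{K+1}=0$.

The remaining part $\sum_{k\le k_0}\langle g_{\chi,k},\xi\rangle$ is one of at most $K^3$ Rademacher sums determined by $\beta$. Each has variance at most $\|\beta\|^2/d_1$. The expectation of their maximum is thus at most
$$\|\beta\|\sqrt{6\ln K/(4K)}\le\|\beta\|.$$
Altogether, $\mathbb E\sup_\chi\langle g_\chi,\xi\rangle\le4\,\mathbb E\|\beta\|\le4\sqrt m$. This proves $\mathfrak R_m^*(\mathcal G)\le4/\sqrt m$.

### D.3 The complexity on bags

For $k\in[K]$, $i\in[d_k]$ and $s\in[\ell]$, take the bag of all instances $(k,i,v,\tau)$ with $v_s=1$, and give it the label $1$. Its size is at most $2^{20\ell}\le r$. The loss of $g_\chi$ on this bag is $d_k^{-1/2}$ times the $s$-th bit of $\chi_{k,i}$.

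Form a sample of size $n$ in which every bag of level $k$ occurs at least
$$n_k=\Bigl\lfloor\frac n{Kd_k\ell}\Bigr\rfloor\ge\frac n{2Kd_k\ell}$$
times. The bits of $\chi$ can be chosen independently of one another. Hence (F2) gives
$$n\mathfrak R_S(\widehat{\mathcal H})\ge\sum_{k=1}^Kd_k\ell\cdot d_k^{-1/2}\cdot\frac12\sqrt{\frac{n_k}2}\ge\frac14\sqrt{nK\ell}.$$
Since $K\gtrsim\ln n$ and $\ell\gtrsim\ln r$, the theorem follows. ∎
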